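\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A variational formula for the eigenvalue distribution of variable-coefficient multilevel Toeplitz and fractional diffusion matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite difference schemes with variable coefficients produce sums of diagonal times multilevel Toeplitz matrices. The GLT symbol describes their singular values, but it need not describe their eigenvalues. We determine the limiting eigenvalue distribution for generic coefficients, on uniform $n\times\dots\times n$ grids in any dimension. The stencil may contain finitely many arbitrary diagonals and left or right, possibly tempered, Gr\"unwald-type differences of orders in $(1,2)$. Each term has its own coefficient, and the stencil must couple the grid both ways along every axis.

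The logarithmic potential of the limit is the infimum, over gradient fields, of the integral of the Ronkin function of the symbol. The fractional tails act as constraints on the gradient. The formula holds for almost every choice of $C^r$ coefficients, for each finite $r\ge1$. It also holds almost surely for arbitrary H\"older coefficients whose samples carry independent, polynomially small errors with polynomially bounded densities. In these generic senses, the eigenvalues of untempered fractional diffusion matrices follow the symbol, and those of one-dimensional matrices follow the average of the frozen-coefficient laws. In two dimensions the limit need not be such an average.
\end{abstract}

\noindent\textbf{Keywords:} fractional diffusion equations; non-Hermitian spectral analysis; GLT theory; Ronkin function; diagonal scaling

\section{Introduction}

The discretization of a space-fractional diffusion equation (FDE) on a uniform grid gives matrices of the form
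\begin{equation}\label{A}
A_n=\sum_{\nu=1}^m \diag(a_{\nu,i})\,T_n(f_\nu),
\end{equation}
where the diagonal factors sample coefficients $a_\nu(x)$ and the $T_n(f_\nu)$ are multilevel Toeplitz matrices. Local difference schemes have the same form. By the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS}, the singular values are distributed as the modulus of the symbol $h(x,\theta)=\sum_\nu a_\nu(x)f_\nu(\theta)$. This analysis was carried out for one-dimensional FDEs in \cite{DMS}, and for two-dimensional ones by Moghaderi, Dehghan, Donatelli and Mazza \cite{MDDM}. For variable coefficients, the latter paper obtains the eigenvalue distribution only when the four diffusion coefficients coincide.

This restriction reflects a general gap. The perturbation theorems of \cite{GoS,BS} apply to matrices close to Hermitian ones, and so require a real symbol. For constant coefficients in one dimension, the eigenvalues of banded matrices in general leave the range of the symbol \cite{SS,Hi}, whereas for certain nonsmooth symbols, including the Gr\"unwald one, they follow it \cite{Wi,BGS}. For variable coefficients, real Jacobi matrices are treated in \cite{KV}. Giandinoto and Shapiro \cite{GiS} study structured random perturbations in the tridiagonal case, and note that no variable-coefficient analogue of the Schmidt--Spitzer theorem is known. The case of one variable coefficient times the Gr\"unwald matrix is stated as an open problem in \cite{KS,Il}. For constant coefficients in several dimensions, Wang, Song and Wang \cite{WSW} proposed a formula based on minimizing the Ronkin function.

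Small dense random perturbations are known to force the eigenvalues to follow the symbol in many cases \cite{BPZ,No}, but they destroy the stencil. Random potentials have the same effect on smooth symbols satisfying $h(x,-\theta)=h(x,\theta)$ \cite{Sj,Be}. This symmetry excludes both convection and unequal left and right diffusion.

In this paper we find the limit without any symmetry assumption, in every dimension, keeping the structure \eqref{A}. Its logarithmic potential is
\begin{equation}\label{intro}
U(z)=\inf_{\nabla\psi\in\K}\ \int_{[0,1]^d}\int_{[-\pi,\pi]^d}\log\big|h(x,\theta-\ii\nabla\psi(x))-z\big|\,\frac{d\theta}{(2\pi)^d}\,dx,
\end{equation}
where $\K$ is the set of imaginary shifts of $\theta$ for which the Fourier series of all the $f_\nu$ converge. Each $f_\nu$ is a single diagonal or a Gr\"unwald-type difference, the stencil couples the grid both ways along every axis, and the grid has $n$ points in each direction. We prove \eqref{intro} for H\"older coefficients sampled with small independent errors (Theorem~\ref{main}), and for exact samples of almost every choice of $C^r$ coefficients, with $r$ finite (Theorem~\ref{prev}). Some genericity assumption is necessary, and we make no claim about any individual, exactly sampled coefficient.

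One formula thus covers behaviours that look unrelated. For two-sided untempered FDEs, $\K=\{0\}$ and the symbol gives the answer. For banded matrices, $\K=\mathbb R^d$ and we obtain a generic Schmidt--Spitzer theorem with variable coefficients. For $d\ge2$, the requirement that the shift be a gradient makes the answer nonlocal in $x$.

The upper bound in \eqref{intro} comes from diagonal similarities, the imaginary gauge transformations of \cite{HN}. The main work is to show that, generically, nothing else lowers the determinant at exponential order. We first bound it below by an infimum over \emph{all} diagonal scalings. This step uses fractional moments as in \cite{AM}, and is close in spirit to the scaling bounds for the structured singular value \cite{Do} and for mixed discriminants \cite{GuS}. Convexity then allows us to increase a regularization parameter and to replace an arbitrary scaling by a smooth one.

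Section~\ref{setting} defines the matrices and states the theorems. Section~\ref{reg} introduces regularized determinants, and Section~\ref{spec} computes their asymptotics and completes the proofs. Section~\ref{ex} contains examples, and Section~\ref{concl} lists open problems.

\section{Problem setting: the matrices and the variational problem}\label{setting}

Let $\Lambda=\{1,\dots,n\}^d$, $N=n^d$ and $x_i=i/(n+1)$ for $i\in\Lambda$. For $f_\nu(\theta)=\sum_kf_{\nu,k}e^{\ii k\cdot\theta}$ we write $T_\nu=T_n(f_\nu)=[f_{\nu,i-j}]_{i,j\in\Lambda}$. We also set $f_0=1$ and $T_0=I$. Integrals in $\theta$ are taken with respect to the normalized measure on $[-\pi,\pi]^d$, and integrals in $x$ are over $[0,1]^d$.

For $\gamma\in(1,2)$ and $\vartheta\in[\gamma/2,1]$, let
\begin{equation}\label{F}
F(t)=-t^{-1}\big(\vartheta+(1-\vartheta)t\big)(1-t)^\gamma=-\sum_{s\ge-1}w_{s+1}t^s .
\end{equation}
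The value $\vartheta=1$ gives the shifted Gr\"unwald formula \cite{MT}. The value $\vartheta=\gamma/2$ gives the weighted and shifted formula \cite{TZD} used in \cite{MDDM}.

\begin{definition}
The family $f_1,\dots,f_m$ is an \emph{admissible stencil} if each $f_\nu$ is either
\begin{itemize}
\item a \emph{shift} $e^{\ii k_\nu\cdot\theta}$, with $k_\nu\in\mathbb Z^d$; or
\item a \emph{fractional difference} $F_\nu(e^{-\lambda_\nu+\ii v_\nu\cdot\theta})+c_\nu$, with $F_\nu$ as in \eqref{F}, direction $v_\nu\in\{\pm\ee_1,\dots,\pm\ee_d\}$, tempering rate $\lambda_\nu\ge0$ per grid step, and $c_\nu\in\mathbb R$. In this case we set $k_\nu=-v_\nu$.
\end{itemize}
We also require that, for each $l$, the family contain both shifts $\pm\ee_l$ or a fractional difference with direction $\ee_l$ or $-\ee_l$.
\end{definition}

Throughout, the stencil is admissible and independent of $n$. We need three properties of $F$.

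\begin{pro}\label{weights}
\emph{(i)} $w_s=\mathcal O(s^{-1-\gamma})$.
\emph{(ii)} For $1\le q<\ell\le n$, we have $|\det[w_{\ell+a-b+1}]_{a,b=1}^q|\ge n^{-Cq^2}$.
\emph{(iii)} $F$ is injective on $0<|t|<1$.
\end{pro}

\begin{proof}
Euler's Beta integral gives, for $s\ge0$,
\[
w_{s+3}=\int_0^1t^s\omega(t)\,dt,\qquad
\omega(t)=\frac{t^{1-\gamma}(1-t)^\gamma(\vartheta t+1-\vartheta)}{\Gamma(-\gamma)\Gamma(1+\gamma)}>0,
\]
and (i) follows. After reversing the columns, the matrix in (ii) is the moment matrix of $t^{\ell-q-1}\omega(t)$. By Heine's formula its determinant is
\[
\int_{0<t_1<\dots<t_q<1}\ \prod_{a<b}(t_b-t_a)^2\prod_at_a^{\ell-q-1}\omega(t_a)\,dt .
\]
On $[1-1/n,1-1/(2n)]$ the weight is at least $cn^{-2}$. Restricting the $t_a$ to $q$ subintervals of length $1/(4nq)$, separated by the same distance, proves (ii). Finally, $G=1/F$ is holomorphic in the unit disc, has a simple zero at the origin, and satisfies
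\[
\re\frac{tG'(t)}{G(t)}=\re\frac{\vartheta}{\vartheta+(1-\vartheta)t}+\gamma\re\frac t{1-t}>\vartheta-\frac\gamma2\ge0 .
\]
Hence $G$ is starlike, and in particular injective.
\end{proof}

Define
\[
\K=\{\xi\in\mathbb R^d:\ v_\nu\cdot\xi\le\lambda_\nu\ \text{for every fractional difference }f_\nu\}.
\]
This is a product $\K_1\times\dots\times\K_d$ of closed intervals containing $0$. For $\xi\in\K$, put
\[
f_\nu^\xi(\theta)=\sum_kf_{\nu,k}e^{k\cdot\xi}e^{\ii k\cdot\theta},\qquad
h^\xi(x,\theta)=\sum_{\nu=1}^ma_\nu(x)f_\nu^\xi(\theta),\qquad
R(x,\xi,z)=\int\log|h^\xi(x,\theta)-z|\,d\theta .
\]
The function $R$ is the Ronkin function of $h-z$. We set
\begin{equation}\label{U}
U(z)=\inf\Big\{\int R(x,\nabla\psi(x),z)\,dx:\ \psi\text{ real and Lipschitz on }[0,1]^d,\ \nabla\psi\in\K\text{ a.e.}\Big\}.
\end{equation}

Let $A_n$ be as in \eqref{A}. Its diagonal entries $a_{\nu,i}$ depend on $n$, and we consider two hypotheses on them.
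\begin{description}
\item[H1] There are functions $a_\nu:[0,1]^d\to\mathbb C$ and constants $\kappa\in(0,1]$ and $C$ such that $|a_\nu(x)-a_\nu(x')|\le C|x-x'|^\kappa$ and $|a_{\nu,i}-a_\nu(x_i)|\le Cn^{-\kappa}$.
\item[H2] The $a_{\nu,i}$ are random. For each large $n$, conditionally on some $\sigma$-field, they are independent and their real parts have densities bounded by $n^{C}$, for a deterministic constant $C$.
\end{description}
In \textbf{H1} the functions $a_\nu$ may themselves be random, and they may vanish.

\begin{theorem}\label{main}
Let the stencil be admissible and assume \textbf{H1} and \textbf{H2}. Then, almost surely, $\mu=\frac1{2\pi}\Delta U$ is a compactly supported probability measure whose logarithmic potential equals $U$ a.e., and
\begin{equation}\label{conv}
\lim_{n\to\infty}\frac1N\sum_{j=1}^N\Phi(\lambda_j(A_n))=\int\Phi\,d\mu\qquad\text{for all }\Phi\in C(\mathbb C).
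\end{equation}
\end{theorem}

In the next statement, ``almost every'' is meant in the sense of prevalence \cite{HSY}. A Borel subset $E$ of a Banach space is \emph{prevalent} if there is a compactly supported random element $\zeta$ such that, for every $a$, we have $a+\zeta\in E$ almost surely. Prevalent sets are dense, and in finite dimension they are the sets of full Lebesgue measure.

\begin{theorem}\label{prev}
Let the stencil be admissible and let $r\ge1$ be an integer. For almost every $(a_1,\dots,a_m)\in C^r([0,1]^d)^m$, real-valued or complex-valued, the matrices with exact samples $a_{\nu,i}=a_\nu(x_i)$ satisfy \eqref{conv}, with $\mu=\frac1{2\pi}\Delta U$.
\end{theorem}

\section{Regularized determinants and diagonal scalings}\label{reg}

Fix $z\ne0$ and let $M=A_n-zI$. From now on, $C$ and $c$ denote positive constants that may depend on $z$, on the stencil and on the hypotheses, but not on $n$ or on the scaling $\phi$ below.

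For $\phi\in\mathbb R^\Lambda$, let $X^\phi$ be obtained from a matrix $X$ by multiplying its $(i,j)$ entry by $e^{\phi_i-\phi_j}$. We write $\phi(I)=\sum_{i\in I}\phi_i$. For $\eta\in(0,1]$, let $\mathbf M$ be the column of blocks $M,\eta T_0,\dots,\eta T_m$, and define
\begin{equation}\label{Psi}
\Psi(\phi,\eta)=\tfrac12\log\det\Big((M^\phi)^*M^\phi+\eta^2\sum_{\nu=0}^m(T_\nu^\phi)^*T_\nu^\phi\Big),\qquad
g_n(\eta)=\frac1N\inf_\phi\Psi(\phi,\eta).
\end{equation}
The matrix in parentheses is $(\mathbf M^\phi)^*\mathbf M^\phi$. For $\Lambda_2\subset\Lambda_1\subset\Lambda$, we denote by $\Psi_{\Lambda_1,\Lambda_2}$ the same expression with every block restricted to the rows $\Lambda_1$ and the columns $\Lambda_2$.

\begin{lem}\label{basic}
The following statements hold.
\begin{enumerate}
\item[(a)] $\Psi_{\Lambda_1,\Lambda_2}$ is jointly convex in $(\phi,\log\eta)$. Hence $g_n$ is a convex function of $\log\eta$.
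\item[(b)] $\Psi\ge\log|\det M|$. Moreover, whenever $|I|=|J|$,
\[
\Psi(\phi,\eta)\ge N\log\eta+\phi(I)-\phi(J)+\log|\det(T_\nu)_{IJ}| .
\]
\item[(c)] $\Psi\ge\Psi_{\Lambda_1,\Lambda_2}+(N-|\Lambda_2|)\log\eta$.
\item[(d)] If every $a_{\nu,i}$ is changed by at most $\delta$, then $\Psi_{\Lambda_1,\Lambda_2}$ changes by at most $\sqrt m\,N\delta/\eta$, uniformly in $\phi$.
\end{enumerate}
\end{lem}

\begin{proof}
By the Cauchy--Binet formula, the determinant in \eqref{Psi}, and each restricted version of it, is a nonnegative combination of exponentials of linear functions of $(\phi,\log\eta)$. This proves (a). For (b), keep one term of the sum: either the rows of $M^\phi$, or the rows $I$ of $\eta T_\nu^\phi$ together with the rows $\Lambda\setminus J$ of $\eta T_0$. The Gram matrix is at least $\eta^2I$, and so are its Schur complements. Since deleting rows can only decrease a Gram matrix, (c) follows. For (d), the change in $\mathbf M^\phi u$ has norm at most
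$\delta\sum_{\nu\ge1}\|T_\nu^\phi u\|\le\sqrt m\,\delta\eta^{-1}\|\mathbf M^\phi u\|$.
\end{proof}

We now show that, under \textbf{H2}, the first inequality in (b) can be reversed for a suitable scaling. For $S\subset\Lambda$ and a map $\pi:S\to\{1,\dots,m\}$, let $M^{S,\pi}$ be obtained from $M$ by replacing row $i$ with row $i$ of $T_{\pi(i)}$, for every $i\in S$.

\begin{lem}\label{prob}
Under \textbf{H2} there is $K=n^{C}$ such that, almost surely and for all large $n$,
\begin{equation}\label{minors}
\det M\ne0\qquad\text{and}\qquad|\det M^{S,\pi}|\le K^{|S|}|\det M|\quad\text{for all }S,\pi .
\end{equation}
\end{lem}

\begin{proof}
Work conditionally on the $\sigma$-field in \textbf{H2}, and let $\varrho$ be the bound on the densities. The determinant of $M$ is affine in each $a_{\nu,i}$, and it is a nonzero polynomial because $z\ne0$. Hence it is almost surely nonzero.

If $\re X$ has density at most $\varrho$, then $\mathbb E|X-w|^{-1/2}\le(8\varrho)^{1/2}$ for all $w\in\mathbb C$. Regard $\det M$ as a polynomial in the variables $a_{\pi(i),i}$, $i\in S$. The coefficient of their product is $\det M^{S,\pi}$. Integrating out these variables one at a time gives
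\[
\mathbb E\,\big(|\det M^{S,\pi}|/|\det M|\big)^{1/2}\le(8\varrho)^{|S|/2}.
\]
By Markov's inequality, \eqref{minors} fails with probability at most $\sum_{s\ge1}(mN)^s(8\varrho/K)^{s/2}$. This is at most $2n^{-2}$ when $K\ge8\varrho(mNn^2)^2$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{lem}\label{cycle}
Let $H$ be a matrix of order at most $N$, where $N\ge2$, and suppose that $|\det H_{SS}|\le K^{|S|}$ for all $S$. If $i_1,\dots,i_s$ are distinct and $i_{s+1}=i_1$, then
\[
g:=\prod_{t=1}^s|H_{i_ti_{t+1}}|^{1/s}\le2N^2K .
\]
\end{lem}

\begin{proof}
Assume $g>0$, and choose $r_t>0$, with $r_{s+1}=r_1$, such that $|H_{i_ti_{t+1}}|r_{t+1}=gr_t$. Let $u$ be supported on the cycle, with $|u_{i_t}|=r_t$ and independent uniform phases. Given all the phases except that of $u_{i_{t+1}}$, the number $(Hu)_{i_t}$ is uniform on a circle of radius $gr_t$. Its modulus is therefore less than $gr_t/N$ with probability at most $1/(2N)$.

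Consequently there is a choice of $u$ with $|(Hu)_{i_t}|\ge g|u_{i_t}|/N$ for all $t$. For this choice, $u=DHu$ with $D$ diagonal and $\|D\|\le N/g$. Expanding $0=\det(I-DH)$ in principal minors gives
\[
1\le(1+NK/g)^N-1\le e^{N^2K/g}-1,
\]
so that $g\le N^2K/\log2$.
\end{proof}

\begin{pro}\label{gauge}
Assume \textbf{H1}, and suppose that \eqref{minors} holds with $K=n^C$ for all large $n$. Then there is $C_0\ge1$ such that
\[
\frac1N\log|\det M|\ge g_n(n^{-C_0})-o(1).
\]
\end{pro}

\begin{proof}
Let $H_\nu=T_\nu M^{-1}$ and $Z_{ij}=\max_{\nu\ge1}|(H_\nu)_{ij}|$. Multiplying $M^{S,\pi}$ by $M^{-1}$ shows that
\[
\det M^{S,\pi}/\det M=\det[(H_{\pi(i)})_{ij}]_{i,j\in S}.
\]
Given a simple cycle, choose $\pi(i_t)$ so as to attain the maximum that defines $Z_{i_ti_{t+1}}$. By Lemma~\ref{cycle}, every cycle has nonpositive total weight for the edge weights $\log(Z_{ij}/(2N^2K))$.

Let $\phi_j$ be the largest weight of a path ending at $j$, the empty path included. Then $Z_{ij}e^{\phi_i-\phi_j}\le2N^2K$, and so $\|H_\nu^\phi\|\le2N^3K$ for $\nu\ge1$. Since $zH_0=\sum_{\nu\ge1}\diag(a_{\nu,i})H_\nu-I$, we also have $\|H_0^\phi\|\le CN^3K$. Finally $T_\nu^\phi=H_\nu^\phi M^\phi$, so that
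\[
\Psi(\phi,\eta)=\log|\det M|+\tfrac12\log\det\Big(I+\eta^2\sum_{\nu=0}^m(H_\nu^\phi)^*H_\nu^\phi\Big)\le\log|\det M|+CN(\eta N^3K)^2 .
\]
Taking $\eta=n^{-C_0}$ with $C_0$ large proves the claim.
\end{proof}

\section{Spectral analysis of the coefficient matrix}\label{spec}

Sections~\ref{up} and~\ref{low} are deterministic and use only \textbf{H1}. Put
\[
R_\eta(x,\xi)=\frac12\int\log\Big(|h^\xi(x,\theta)-z|^2+\eta^2\sum_{\nu=0}^m|f_\nu^\xi(\theta)|^2\Big)d\theta,
\]
and define $U_\eta(z)$ by \eqref{U}, with $R_\eta$ in place of $R$. The function $R_\eta$ is continuous on $[0,1]^d\times\K$, and $\log\eta\le U_\eta(z)\le C$. By monotone convergence and an exchange of two infima,
\begin{equation}\label{mono}
U_\eta(z)\downarrow U(z)\qquad\text{as }\eta\downarrow0 .
\end{equation}

\subsection{The upper bound}\label{up}

We use the following facts from \cite{GS}. Multilevel Toeplitz sequences, and diagonal sampling sequences of continuous functions, are GLT. The GLT class is a $*$-algebra on which the symbol is a homomorphism, and it is closed under uniform approximation in norm. A Hermitian GLT sequence has its eigenvalues distributed as its symbol.

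\begin{pro}\label{upper}
For fixed $\eta\in(0,1]$, we have $\limsup_ng_n(\eta)\le U_\eta(z)$.
\end{pro}

\begin{proof}
The set $\K$ is convex and $R_\eta$ is continuous. By dilating and mollifying, we may therefore restrict the infimum defining $U_\eta$ to smooth $\psi$. For such a $\psi$, let $\phi_i=(n+1)\psi(x_i)$.

Since $\nabla\psi\in\K$, the diagonals of $T_\nu^\phi$ are dominated by a summable sequence independent of $n$. Its $k$-th diagonal equals $f_{\nu,k}e^{k\cdot\nabla\psi(x_i)}+o(1)$, uniformly in $i$. Thus $\{T_\nu^\phi\}$ is GLT with symbol $f_\nu^{\nabla\psi(x)}(\theta)$. The Gram matrix in \eqref{Psi} is then a Hermitian GLT sequence with spectrum in a fixed interval $[\eta^2,C]$. It follows that $\Psi(\phi,\eta)/N\to\int R_\eta(x,\nabla\psi)\,dx$.
\end{proof}

\subsection{The lower bound}\label{low}

The scaling in \eqref{Psi} is arbitrary and may oscillate at the grid scale. The next proposition shows that this does not lower the infimum.

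\begin{pro}\label{lower}
Let $\sigma=1/(8d+16)$ and $\eta=n^{-\kappa\sigma/2}$. Then $g_n(\eta)\ge U_\eta(z)-o(1)$.
\end{pro}

\begin{proof}
Let $q=\lceil\sqrt n\,\rceil$, and let $\ell$ be a multiple of $q$ with $\ell\sim n^{1-\sigma}$. We omit $\eta$ from the arguments of $\Psi$, and we denote by $\partial_l$ the forward difference in direction $l$. It suffices to consider those $\phi$ for which $\Psi(\phi)\le\Psi(0)\le CN$. For them, Lemma~\ref{basic}(b) gives
\begin{equation}\label{apriori}
\phi(I)-\phi(J)+\log|\det(T_\nu)_{IJ}|\le CN\log n\qquad(|I|=|J|).
\end{equation}

\smallskip
\emph{Step 1: a priori bounds.}
For any $J\subset\Lambda$ with $J+k_\nu\subset\Lambda$, the matrix $(T_\nu)_{J+k_\nu,J}$ is triangular in a suitable ordering, with a constant nonzero diagonal. Applying \eqref{apriori} to the set where $\phi_{j+k_\nu}>\phi_j$ gives
\[
\sum_j(\phi_{j+k_\nu}-\phi_j)_+\le CN\log n .
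\]
If both shifts $\pm\ee_l$ occur in the stencil, this bounds $\sum_j|\partial_l\phi_j|$. Otherwise there is a fractional difference with direction $v=\pm\ee_l$ and rate $\lambda$, and we have bounded the negative parts of the increments $\phi_{j+v}-\phi_j$. Take $J$ and $I=J+(n-1)v$ to be opposite faces of $\Lambda$. Then $(T_\nu)_{IJ}$ is $-w_ne^{-\lambda(n-1)}$ times the identity. By \eqref{apriori} and Proposition~\ref{weights}(ii), the sum $\phi(I)-\phi(J)$ of all these increments is at most $CN\log n$. In both cases,
\begin{equation}\label{BV}
\sum_j|\partial_l\phi_j|\le CN\log n\qquad(l=1,\dots,d).
\end{equation}

Now take any fractional difference in the stencil, with direction $v$ and rate $\lambda$. Let $J$ be a box with $q$ points in direction $v$ and $\ell$ points in the other directions, and let $I=J+\ell v$, with $I,J\subset\Lambda$. The matrix $(T_\nu)_{IJ}$ is block diagonal, with one block for each line of $J$ parallel to $v$. By Proposition~\ref{weights}(ii), each block has determinant at least $e^{-\lambda\ell q}n^{-Cq^2}$ in modulus. Hence \eqref{apriori} yields
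\begin{equation}\label{tail}
\frac1{|J|}\sum_{j\in J}\frac{\phi_{j+\ell v}-\phi_j}{\ell}\le\lambda+\frac{CN\log n}{q\ell^d}+\frac{Cq\log n}{\ell}\le\lambda+\delta,\qquad\delta:=Cn^{-3/8}.
\end{equation}
A cube of side $\ell$ is a disjoint union of such boxes, so \eqref{tail} also holds for these cubes.

\smallskip
\emph{Step 2: smoothing.}
Define
\[
(\B\phi)_j=\ell^{-d}\sum_{y\in\{0,\dots,\ell-1\}^d}\phi_{j+y},\qquad\bar\phi=\B^3\phi,
\]
\[
\Lambda_1=\{1,\dots,n-4\ell\}^d,\qquad\Lambda_2=\{\ell+1,\dots,n-5\ell\}^d .
\]
Let $\Psi'$ denote $\Psi_{\Lambda_1,\Lambda_2}$ computed with the exact samples $a_\nu(x_i)$. For $y\in\{0,\dots,3\ell\}^d$, \textbf{H1} gives $|a_{\nu,i+y}-a_\nu(x_i)|\le C\eta^2$. The matrices $T_\nu$ are translation invariant, so parts (c) and (d) of Lemma~\ref{basic} give
\[
\Psi(\phi)\ge\Psi_{\Lambda_1+y,\Lambda_2+y}(\phi)-CNn^{-\sigma}\log n\ge\Psi'(\phi_{\,\cdot+y})-o(N),
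\]
uniformly in $y$. Averaging over $y$ with the weights of $\B^3$, and using the convexity of $\Psi'$, we obtain
\begin{equation}\label{jensen}
\Psi(\phi)\ge\Psi'(\bar\phi)-o(N).
\end{equation}

For any array $u$, the quantity $\partial_l\B u$ is an average of difference quotients $(u_{p+\ell\ee_l}-u_p)/\ell$. In particular, $\|\partial_l\B u\|_\infty\le2\|u\|_\infty/\ell$. Taking $u=\B\phi$ and using \eqref{tail}, we see that $\partial_l\B^2\phi$ is within distance $\delta$ of $\K_l$. The same is then true of $\partial_l\bar\phi$. From \eqref{BV} we get $|\partial_l\B\phi|\le CN\ell^{-d}\log n\le Cn^{(d+1)\sigma}$. Consequently, on $\Lambda_1$,
\[
|\partial_l\bar\phi|\le Cn^{1/8},\qquad|\partial_l\partial_{l'}\bar\phi|\le Cn^{-7/8},\qquad
|\partial_l\partial_{l'}\bar\phi|\le2\delta/\ell\quad\text{if }\K_{l'}=\{0\}.
\]

We correct $\bar\phi$ so that the constraints hold exactly. Let $\phi'_i$ be the value of $\bar\phi$ at the point obtained from $i$ by setting to $1$ every coordinate $l'$ with $\K_{l'}=\{0\}$. This changes the first differences by at most $C\delta n/\ell$. Fix $\xi^\circ$ in the relative interior of $\K$ and put
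\[
\varphi_i=(1-C_1\delta)\phi'_i+C_1\delta\,\xi^\circ\cdot i .
\]
For a large enough constant $C_1$, we have on $\Lambda_1$
\begin{equation}\label{varphi}
\partial_l\varphi\in\K_l,\qquad|\partial_l\partial_{l'}\varphi|\le Cn^{-7/8},\qquad|\partial_l(\bar\phi-\varphi)|\le Cn^{-1/4}.
\end{equation}
Write $\xi_j=(\partial_l\varphi_j)_{l=1}^d\in\K$.

\smallskip
\emph{Step 3: a Szeg\H o-type inequality at $\varphi$.}
The slopes $\xi_j$ may be large, so we normalize the columns. Set $\rho(\xi)=1+\sum_{\nu\ge1}e^{k_\nu\cdot\xi}$ and
\[
b(x,\xi,\theta)=\rho(\xi)^{-1}\big(h^\xi-z,\ \eta f_0^\xi,\dots,\eta f_m^\xi\big)=\sum_kb_k(x,\xi)e^{\ii k\cdot\theta}\in\mathbb C^{m+2}.
\]
For $\xi\in\K$, the function $f_\nu^\xi$ is a fixed nonzero multiple of $e^{k_\nu\cdot(\xi+\ii\theta)}$ plus a uniformly bounded function. Since $f_0=1$, it follows that $|b|\ge c\eta$. By Proposition~\ref{weights}(i) and the bound $|\nabla\log\rho|\le C$, there are numbers $\beta_k$ with $\sum_k(1+|k|)\beta_k\le C$ such that, on $[0,1]^d\times\K$,
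\begin{equation}\label{bk}
|b_k|\le\beta_k,\qquad|b_k(x,\xi)-b_k(x',\xi')|\le\beta_k\big(|x-x'|^\kappa+(1+|k|)|\xi-\xi'|\big).
\end{equation}

Let $B$ be the column of blocks that defines $\Psi'(\varphi)$, with its $j$-th column divided by $\rho(\xi_j)$. We regard its entries $B_{ij}$ as vectors in $\mathbb C^{m+2}$. Thus
\[
\Psi'(\varphi)=\tfrac12\log\det B^*B+\sum_{j\in\Lambda_2}\log\rho(\xi_j).
\]
We have $|B_{j+k,j}|\le C\beta_k$ for all $k$. For the fractional tails this follows from the first condition in \eqref{varphi}, and for the finitely many other diagonals it follows from the second. Put $L=\lceil n^{1/4}\rceil$ and $\varepsilon=n^{-\kappa/4}$, and note that $\varepsilon/\eta\to0$. For $|k|\le L$, \eqref{varphi} and \textbf{H1} give
\[
B_{j+k,j}=b_k(x_j,\xi_j)+\mathcal O(\beta_k\varepsilon).
\]
The remaining diagonals have total norm $\mathcal O(1/L)=\mathcal O(\varepsilon)$.

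Let $\chi$ be a tensor product of tent functions on $\mathbb Z^d$, supported in $[-L,L]^d$ and normalized by $\|\chi\|_2=1$. Then $\|\chi(\cdot+k)-\chi\|_2\le C|k|/L$. The windowed Fourier transform
\[
(\W u)(p,\theta)=\sum_j\chi(j-p)\,u_j\,e^{\ii j\cdot\theta}
\]
is an isometry from $\ell^2(\mathbb Z^d)$ into $L^2(\mathbb Z^d\times[-\pi,\pi]^d)$. Translating $u$ by $k$ multiplies $\W u$ by $e^{\ii k\cdot\theta}$, up to an error of norm $C|k|\|u\|/L$. Multiplying $u_j$ by $b_k(x_j,\xi_j)$ multiplies $\W u$ by $b_k(x_p,\xi_p)$, up to an error of norm $C(1+|k|)\beta_k\varepsilon\|u\|$; this uses \eqref{varphi} and \eqref{bk}. Summing over $k$, we find for $u$ supported in $\Lambda_2$ that
\[
\|\W Bu-b(x_p,\xi_p,\theta)\,\W u\|\le C\varepsilon\|u\| .
\]
Since $|b|\ge c\eta$, it follows that
\begin{equation}\label{Bu}
\|Bu\|\ge(1-C\varepsilon/\eta)\,\big\||b|\,\W u\big\|\ge\tfrac12c\eta\|u\| .
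\end{equation}

We now use Berezin's argument \cite{Ber}. Let $u^{(s)}$ be an orthonormal basis of eigenvectors of $B^*B$. Each $|\W u^{(s)}|^2$ is a probability density, and $\sum_s|\W u^{(s)}(p,\theta)|^2=\sum_{j\in\Lambda_2}\chi(j-p)^2$. By \eqref{Bu} and Jensen's inequality,
\[
\tfrac12\log\det B^*B=\sum_s\log\|Bu^{(s)}\|\ge\sum_{j\in\Lambda_2}\sum_p\chi(j-p)^2\int\log|b(x_p,\xi_p,\theta)|\,d\theta-CN\varepsilon/\eta .
\]
Replacing $(x_p,\xi_p)$ by $(x_j,\xi_j)$ changes $\log|b|$ by $\mathcal O(\varepsilon/\eta)$. As $R_\eta=\log\rho+\int\log|b|\,d\theta$, we conclude that
\begin{equation}\label{szego}
\Psi'(\varphi)\ge\sum_{j\in\Lambda_2}R_\eta(x_j,\xi_j)-o(N).
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
Let $\zeta=\bar\phi-\varphi$ and $\dot B_{ij}=(\zeta_i-\zeta_j)B_{ij}$. By \eqref{varphi}, we have $\|\dot B\|\le Cn^{-1/4}\sum_k|k|\beta_k$. Convexity and \eqref{Bu} then give
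\begin{equation}\label{corr}
\Psi'(\bar\phi)-\Psi'(\varphi)\ge\frac d{dt}\Psi'(\varphi+t\zeta)\Big|_{t=0}=\re\operatorname{tr}\big((B^*B)^{-1}B^*\dot B\big)\ge-CNn^{-1/4}/\eta=-o(N).
\end{equation}

Let $\hat\varphi$ be the multilinear interpolant of $\varphi$. With $n'=n-6\ell$, define
\[
\psi(x)=\frac1{n'}\,\hat\varphi\big((\ell+1,\dots,\ell+1)+n'x\big),\qquad x\in[0,1]^d .
\]
This function is Lipschitz, and $\nabla\psi\in\K$ because $\K$ is a product of intervals. On the cell corresponding to $j\in\Lambda_2$, we have $|x-x_j|\le Cn^{-\sigma}$ and $|\nabla\psi(x)-\xi_j|\le Cn^{-7/8}$. By \eqref{bk} and $|b|\ge c\eta$, it follows that $R_\eta(x,\nabla\psi(x))=R_\eta(x_j,\xi_j)+\mathcal O(\eta)$ on that cell. Therefore
\[
\sum_{j\in\Lambda_2}R_\eta(x_j,\xi_j)\ge|\Lambda_2|\,\big(U_\eta(z)-C\eta\big)\ge NU_\eta(z)-o(N),
\]
where we used $|U_\eta(z)|\le C\log n$. Combining this with \eqref{jensen}, \eqref{corr} and \eqref{szego} completes the proof.
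\end{proof}

\subsection{The limiting distribution}

Proposition~\ref{gauge} involves a much smaller $\eta$ than Proposition~\ref{lower} allows. Convexity in $\log\eta$ closes this gap.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $V_n(z)=N^{-1}\log|\det(A_n-zI)|$. By Lemma~\ref{basic}(b), Proposition~\ref{upper} and \eqref{mono}, we have $\limsup_nV_n(z)\le U(z)$.

Suppose that $U(z)>-\infty$ and that \eqref{minors} holds at $z$ for all large $n$. Put $\eta_0=n^{-C_0}$ and $\eta_1=n^{-\kappa\sigma/2}$, and fix $\eta_2\in(0,1)$. For large $n$ we have $\eta_0<\eta_1<\eta_2$, and Lemma~\ref{basic}(a) gives
\[
g_n(\eta_0)\ge(1+\Theta_n)\,g_n(\eta_1)-\Theta_n\,g_n(\eta_2),\qquad
\Theta_n=\frac{\log(\eta_1/\eta_0)}{\log(\eta_2/\eta_1)}\to\Theta=\frac{2C_0}{\kappa\sigma}-1 .
\]
Propositions~\ref{gauge}, \ref{upper} and~\ref{lower}, together with $U_{\eta_1}\ge U$, now imply
\[
\liminf_nV_n(z)\ge U(z)-\Theta\big(U_{\eta_2}(z)-U(z)\big).
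\]
Letting $\eta_2\downarrow0$ shows that $V_n(z)\to U(z)$. If $U(z)=-\infty$, the upper bound already gives this convergence.

By Lemma~\ref{prob} and Fubini's theorem, almost surely $V_n\to U$ a.e.\ in $\mathbb C$. The spectra of the $A_n$ lie in a fixed disc, so $V_n$ is bounded in $L^2_{\rm loc}$, and the convergence holds in $L^1_{\rm loc}$. The empirical eigenvalue measure of $A_n$ is $\frac1{2\pi}\Delta V_n$. It therefore converges to $\mu=\frac1{2\pi}\Delta U$, which is a probability measure on the same disc. Weak convergence of measures supported in a fixed disc implies $L^1_{\rm loc}$ convergence of their potentials, so $U$ is the potential of $\mu$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{prev}]
The function $U$ is jointly upper semicontinuous in $z$ and the coefficients, since it is an infimum of continuous functions. Hence the set of coefficients for which $V_n\to U$ in $L^1_{\rm loc}$ is Borel.

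Choose $\chi_0\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-\frac12,\frac12]^d$, and define
\begin{equation}\label{field}
\zeta_\nu(x)=\sum_{s\ge0}2^{-(r+1)s}\sum_{p\in\mathbb Z^d}X_{\nu,s,p}\,\chi_0(2^sx-p),
\end{equation}
where the $X_{\nu,s,p}$ are independent and uniform on $[-1,1]$. The series converges in $C^r$ uniformly in these variables, so the law of $\zeta$ has compact support.

Given $n$, let $s$ be the least integer with $2^s\ge2(n+1)$. Each bump of level $s$ is nonzero at no more than one grid point. For each $x_i$, there is a bump $p(i)$ of this level that equals $1$ at $x_i$. Condition on all the variables other than the $X_{\nu,s,p(i)}$. For any fixed $a\in(C^r)^m$, the samples $(a_\nu+\zeta_\nu)(x_i)$ are then independent, and their real parts have densities at most $Cn^{r+1}$. Thus \textbf{H2} holds, and \textbf{H1} holds with the coefficients $a_\nu+\zeta_\nu$. The proof of Theorem~\ref{main} shows that $a+\zeta$ belongs to the above Borel set almost surely.
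\end{proof}

\section{Examples}\label{ex}

Let $\mu_h$ be the image under $h$ of the normalized measure on $[0,1]^d\times[-\pi,\pi]^d$. The usual relation $\{A_n\}\sim_\lambda h$ is \eqref{conv} with $\mu=\mu_h$. The potential of $\mu_h$ is $\int R(x,0,z)\,dx$. Hence $\mu=\mu_h$ \emph{if and only if $\psi=0$ is a minimizer in \eqref{U} for a.e.\ $z$.}

\subsection{Example 1: fractional diffusion}

\begin{cor}\label{fde}
Suppose that the stencil consists of untempered fractional differences. Suppose also that each axis carries either differences of both orientations or exactly one difference. Then $\mu=\mu_h$.
\end{cor}

\begin{proof}
On an axis of the first kind, $\K_l=\{0\}$. On an axis of the second kind, say with direction $\ee_l$, we have $\K_l=(-\infty,0]$ and $h^\xi-z=a(x)F(t)-w$. Here $t=e^{\xi_l+\ii\theta_l}$, and $w$ does not depend on $t$.

If $a(x)\ne0$, the function $t(a(x)F(t)-w)$ is holomorphic in the unit disc and nonzero at the origin. By Proposition~\ref{weights}(iii), it has at most one zero there. By Jensen's formula, the mean of $\log|a(x)F(t)-w|$ over $\theta_l$ is therefore nonincreasing in $\xi_l$. This remains true up to $\xi_l=0$, because the boundary zeros are finite in number and of algebraic type. If $a(x)=0$, the mean is constant. Hence $R(x,\xi,z)\ge R(x,0,z)$ for all $\xi\in\K$.
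\end{proof}

In particular, the question raised in \cite{KS,Il}, whether the eigenvalues of $\diag(a(x_i))T_n(F(e^{\ii\theta}))$ follow the symbol, has a positive answer for almost every $a\in C^r$.

Consider next the Crank--Nicolson matrix of \cite{MDDM} with $n_1=n_2=n$, where we may assume that the orders satisfy $\alpha\ge\beta$. It has the form
\[
\tau_nI+A_x+c_nA_y,\qquad\tau_n=2h_x^\alpha/\Delta t,\qquad c_n=h_x^\alpha/h_y^\beta=c\,(n+1)^{\beta-\alpha}.
\]
Assume, as in that paper, that $\tau_n\to0$, so that the first term does not affect the limit. The factor $c_n$ is constant or a negative power of $n+1$. Hence \textbf{H1} and \textbf{H2} still hold after adding the fields \eqref{field} to the four diffusion coefficients. For almost every $(d_+,d_-,e_+,e_-)\in(C^r)^4$, the eigenvalues are therefore distributed as
\[
d_+(x)f_\alpha(\theta_1)+d_-(x)f_\alpha(-\theta_1)+c_\infty\big(e_+(x)f_\beta(\theta_2)+e_-(x)f_\beta(-\theta_2)\big).
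\]
Here $c_\infty=\lim c_n$, and $f_\gamma(\theta)=F(e^{\ii\theta})$ with $\vartheta=\gamma/2$. No relation among the four coefficients is needed.

A fixed positive tempering rate per grid step changes the answer. Take $d=1$, $f(\theta)=F(e^{-\lambda+\ii\theta})$ with $\lambda>0$, and $h=d_+(x)f(\theta)+d_-(x)f(-\theta)$ with real $d_\pm$. Let $h_k(x)$ be the Fourier coefficients of $h$. Schur's inequality, applied to the scaled matrices in the proof of Proposition~\ref{upper}, gives
\[
\int|z|^2\,d\mu\le\int\sum_k|h_k(x)|^2e^{2k\psi'(x)}\,dx\qquad\text{for smooth }\psi\text{ with }|\psi'|\le\lambda .
\]
If $\mu=\mu_h$, equality holds at $\psi=0$, and so the first variation vanishes there. This means that $(d_+^2-d_-^2)\sum_kkf_k^2\equiv0$. By Proposition~\ref{weights}(iii), $f$ parametrizes a Jordan curve, whose signed area is $\pi\sum_kkf_k^2\ne0$. So the symbol can give the limit only if $d_+^2\equiv d_-^2$. In every case the limit is given by \eqref{U}, with $\K=[-\lambda,\lambda]$.

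\subsection{Example 2: constant coefficients, and one dimension}

\begin{cor}\label{frozen}
If the coefficients are constant, then $U(z)=\inf_{\xi\in\K}R(\xi,z)$. If $d=1$, then
\[
U(z)=\int_0^1\inf_{\xi\in\K}R(x,\xi,z)\,dx,\qquad\mu=\int_0^1\mu_x\,dx,
\]
where $\mu_x$ is the limit associated with the constant coefficients $a_\nu(x)$.
\end{cor}

\begin{proof}
The function $R_\eta$ is convex in $\xi$, being a torus average of a plurisubharmonic function. For constant coefficients, Jensen's inequality then shows that linear $\psi$ suffice. For $d=1$, every $\K$-valued step function is an admissible $\psi'$. We can thus minimize the continuous function $R_\eta$ pointwise over bounded subsets of $\K$, and then let these subsets increase to $\K$. In both cases, letting $\eta\downarrow0$ completes the proof.
\end{proof}

For banded stencils, the first statement is the amoeba formula of \cite{WSW}, proved here in the presence of vanishing noise on the stencil entries. The second statement says that, generically, a one-dimensional banded matrix has as its limit the average of the frozen Schmidt--Spitzer laws \cite{SS,Hi}.

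Hypothesis \textbf{H2} cannot be omitted from Theorem~\ref{main}. Consider the tridiagonal Sylvester--Kac type matrix with entries
\[
A_{j,j-1}=\frac{j-1}{n-1},\qquad A_{jj}=\ii\,\frac{2j-n-1}{n-1},\qquad A_{j,j+1}=\frac{n-j}{n-1}.
\]
It satisfies \textbf{H1}. It is nilpotent, because it represents a nilpotent element of $\mathfrak{sl}_2$. On the other hand, Corollary~\ref{frozen} gives an average of arcsine laws on the horizontal chords of the unit disc.

\subsection{Example 3: a nonlocal limit in two dimensions}

Let $\mathbf b=(b_1,b_2)$ be a real H\"older vector field on $[0,1]^2$, and consider the convection--diffusion stencil, without its diagonal,
\[
h(x,\theta)=\sum_{l=1}^2\big(e^{-b_l(x)}e^{\ii\theta_l}+e^{b_l(x)}e^{-\ii\theta_l}\big).
\]
Every frozen Toeplitz matrix is similar to the same real symmetric matrix. All the frozen laws are therefore equal to the law $\mu_0$ of $2\cos\theta_1+2\cos\theta_2$.

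\begin{cor}
The measure $\mu$ is supported on the real line if and only if $\operatorname{curl}\mathbf b=0$ in the sense of distributions. In that case $\mu=\mu_0$.
\end{cor}

\begin{proof}
Here $\K=\mathbb R^2$, and $R$ depends on $(x,\xi)$ only through $y=\xi-\mathbf b(x)$. Let $\mathcal G$ be the Green function of $\mathbb C\setminus[-2,2]$ with pole at infinity, extended by zero to $[-2,2]$. Jensen's formula gives
\[
\int\log|2\cos(\theta_l-\ii y_l)-w|\,d\theta_l=\max\{|y_l|,\mathcal G(w)\}.
\]
This has three consequences. First, $R$ is smallest at $y=0$, where it equals the potential $V$ of $\mu_0$. Second, $R(x,0,z)=V(z)$ for large $|z|$, so that $U=V$ near infinity. Third, $R$ is continuous in $z$ uniformly in $y$, so that $U$ is continuous.

If $\mathbf b$ is curl-free, it is a gradient, and hence $U=V$. Conversely, suppose that $\mu$ is supported on the real line. Then $U$ and $V$ are harmonic outside a real interval and agree near infinity. By continuity they agree everywhere. The factorization
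\[
t_1+t_1^{-1}+t_2+t_2^{-1}=(t_1+t_2)\big(1+(t_1t_2)^{-1}\big)
\]
shows that $R(x,\xi,0)=\max_l|y_l|$. Therefore
\[
\inf_\psi\int\max_l|\partial_{x_l}\psi-b_l|\,dx=U(0)=V(0)=0 .
\]
So $\mathbf b$ is an $L^1$ limit of gradients, and its curl vanishes.
\end{proof}

Thus, under \textbf{H1} and \textbf{H2}, a field with nonzero curl moves a positive fraction of the eigenvalues off the real axis, although every frozen matrix has real spectrum.

\section{Conclusions}\label{concl}

For admissible stencils and generic coefficients, the eigenvalue distribution of a sum of diagonal times multilevel Toeplitz matrices is given by the variational problem \eqref{U}. The GLT symbol describes the eigenvalues exactly when the trivial scaling is optimal for a.e.\ $z$. This is the case for the untempered FDE matrices of Corollary~\ref{fde}, and it can fail for tempered and for local schemes.

Several questions remain open. The results give no rate of convergence and do not decide the case of a given, exactly sampled coefficient. The extrapolation in $\log\eta$ needs polynomial density bounds, which is why Theorem~\ref{prev} is restricted to finite $r$. Grids with different numbers of points in different directions are not covered. Neither are banded stencils in which several diagonals are constrained to share one coefficient.

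\end{document}
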